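# Primal-Dual Block Frank-Wolfe: A Short Proof and a Corrected Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the Primal-Dual Block Frank-Wolfe algorithm of Lei, Zhuo, Caramanis, Dhillon and Dimakis converges linearly. The algorithm, losses, learning rates and duality gap are those of their main theorem. The iteration count has to change, because the stated count is false even for quadratic losses. Our count matches a lower bound for quadratic losses, and covers the remaining losses with one additional term. Under the scaling used in the original proof, it recovers the stated count whenever the dual block is large enough.

## 1 Introduction

The subject of this paper is constrained empirical risk minimization,

$$\min_{x\in C}\ \frac1n\sum_{i=1}^n f_i(a_i^\top x)+g(x),\qquad C=\{x\in\mathbb R^d:\|x\|_1\le\lambda\}. \tag{1}$$

Lei et al. [1] solve (1) by alternating an $s$-sparse primal step with a greedy step on $k=ns/d$ dual coordinates. Their main result, Theorem 4.1 of [1], asserts that the duality gap reaches $\epsilon$ in $\mathcal O(K\log\frac1\epsilon)$ iterations. In the notation of Assumption 4.1 below,

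$$K=\frac L\mu+\frac{5\beta}{2\alpha}\frac{R\beta}{n\mu}\Big(1+\frac{4L}\mu\Big)=\Theta\Big(\frac L\mu\Big(1+\frac\beta\alpha\frac{R\beta}{n\mu}\Big)\Big).$$

Their argument uses three progress lemmas, a smoothness property of the conjugate losses, and separate computations for $\beta\le2\alpha$ and $\beta>2\alpha$.

**That theorem is false as stated, so we prove a corrected form of it.** After $t$ iterations at most $kt$ dual coordinates have moved. Halving the gap can therefore take $n/(2k)$ iterations even when $K$ is a constant. A mismatch of scaling in [1] hides a factor $n$ as well. Proposition 4.2 establishes both points, and Theorem 4.3 gives the corrected bound.

The simplification comes from measuring everything against the saddle point. The dual step then enters through a single scalar inequality, which shows that the same coordinate-wise gains control both the gap and its decrease. We never differentiate the dual function or split on the size of $\beta/\alpha$. For strongly convex losses the theorem follows in a few lines. For losses with linear pieces, such as the smooth hinge loss, we apply the same lemma to an envelope of the gap.

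## 2 Related Work

Earlier work supplies the two steps of the algorithm and the form of the potential function.

The block Frank-Wolfe step and its analysis are due to Allen-Zhu et al. [2]. Our Lemma A.1 is their argument, as adapted to the $\ell_1$ ball in [1]. Garber [3] gives a recent account of such steps under the name of weak proximal oracles. The idea of tracking a primal gap plus a dual gap is taken from [4, 1]. The closest work is [1] itself, and we know of no later proof or correction of its theorem.

On the dual side, Tseng and Yun [5] study selection by longest step (**GS-r**, used in [1]) and by largest model gain (**GS-q**). Nutini et al. [6] prove a linear rate for GS-q by comparing coordinate gains with the gap, an idea we also use. They show that the same one-step bound fails for GS-r on nonsmooth problems. Karimireddy et al. [7] address this by counting good and bad steps, for single coordinates and exact gradients.

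We handle nonsmoothness by an infimal convolution that combines the classical Pasch–Hausdorff and Moreau envelopes [8, Chapter 12]. Envelopes have served as Lyapunov functions before, for block-coordinate methods [9] and for stochastic approximation [10]. Our proofs invoke none of these convergence results.

## 3 Setup

### 3.1 Notation

The norm $\|\cdot\|$ is Euclidean, and $A\in\mathbb R^{n\times d}$ has rows $a_i^\top$. Smoothness, strong convexity and the conjugate $f^*$ have their usual meanings. We use the standard fact that a closed proper convex function is $\beta$-smooth if and only if its conjugate is $1/\beta$-strongly convex [8, Theorem 18.15]. Statements about [1] refer to its arXiv version of June 2019.

### 3.2 A Theoretical Vignette

A separable problem shows what rate is possible. Minimize $F(y)=\frac\sigma2\|y-\mathbf 1\|^2$ over $\mathbb R^n$, starting from $y^{(0)}=0$. Each iteration takes a proximal step with parameter $\delta$ on $k$ coordinates, chosen by any rule.

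A step on coordinate $i$ divides $1-y_i$ by $1+\sigma\delta$. If $i$ is chosen $m_i$ times in $t$ iterations, then $\sum_i m_i=kt$ and

$$\frac{F(y^{(t)})}{F(y^{(0)})}=\frac1n\sum_{i=1}^n(1+\sigma\delta)^{-2m_i}\ \ge\ \max\Big\{1-\frac{kt}n,\ (1+\sigma\delta)^{-2kt/n}\Big\}. \tag{2}$$

The first bound counts the indices with $m_i=0$, and the second is the AM–GM inequality. Halving $F$ thus takes $\Omega\big(\frac nk(1+\frac1{\sigma\delta})\big)$ iterations. Both terms will appear in our upper bound.

## 4 Methodology

### 4.1 Primal-Dual Formulation

**Assumption 4.1.** Let $0<\alpha\le\beta$ and $0<\mu\le L$.

- Every $f_i$ is convex and $\beta$-smooth. It is $\alpha$-strongly convex on an interval, possibly $\mathbb R$, and linear outside that interval.
- $\|a_i\|^2\le R$ for all $i$.
- The regularizer $g$ is $L$-smooth and $\mu$-strongly convex.

These are the hypotheses of [1]. We also take $f_i^*(0)<\infty$, which is implicit there, since otherwise the initial gap is not finite.

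For a scale $\sigma>0$, the function $h_i=\sigma\beta f_i^*$ is $\sigma$-strongly convex. Define

$$\mathcal L(x,y)=g(x)+\frac1n\langle y,Ax\rangle-\sum_{i=1}^n h_i(y_i),\qquad D(y)=\min_{x\in C}\mathcal L(x,y)=\mathcal L(\bar x(y),y).$$

We leave $\sigma$ free because two values occur in [1].

- **Stated scaling**, $\sigma=1/(n\beta)$. Here $h_i=f_i^*/n$, and $\mathcal L$ is the Lagrangian of (1) as defined in [1].
- **Proof scaling**, $\sigma=1/\beta$. Here $h_i=f_i^*$, and $-D$ is $1/\beta$-strongly convex, as the proof in [1] takes it to be.

### 4.2 Primal-Dual Block Frank-Wolfe

**Algorithm 1** (Lei et al. [1]). Start from $x^{(0)}=0$ and $y^{(0)}=0$. For $t=1,2,\dots$:

1. Set $x^{(t)}=(1-\eta)x^{(t-1)}+\eta\tilde x$, where
$$\tilde x\in\operatorname*{argmin}_{z\in C,\ \|z\|_0\le s}\Big\{\langle\nabla_x\mathcal L(x^{(t-1)},y^{(t-1)}),z\rangle+\frac{L\eta}2\|z-x^{(t-1)}\|^2\Big\}.$$
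2. For every $i$, compute
$$\tilde y_i=\operatorname*{argmax}_{u\in\mathbb R}\Big\{\frac un\,a_i^\top x^{(t)}-h_i(u)-\frac1{2\delta}\big(u-y_i^{(t-1)}\big)^2\Big\}.$$
3. Let $I$ index the $k$ largest values of $|\tilde y_i-y_i^{(t-1)}|$. Set $y_i^{(t)}=\tilde y_i$ for $i\in I$, and keep the other coordinates.

We also consider the **gain rule**, a variant in the spirit of GS-q. It ranks the coordinates in Step 3 by how much $\mathcal L(x^{(t)},\cdot)$ increases when $y_i^{(t-1)}$ is replaced by $\tilde y_i$.

As in [1], we charge $\mathcal O(d)$ for $\nabla g$ and $\mathcal O(1)$ for a scalar subproblem. Step 1 keeps the $s$ entries of $x^{(t-1)}-\nabla_x\mathcal L/(L\eta)$ of largest magnitude and projects them onto the $\ell_1$ ball [3, Lemma 1]. Selection and projection take expected linear time [11]. Maintaining $Ax$ and $A^\top y$ costs $\mathcal O(ns+dk)$. An iteration therefore costs $\mathcal O(ns)$ when $k=ns/d$.

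### 4.3 Theoretical Analysis

Write $\bar x^{(t)}=\bar x(y^{(t)})$ and $\omega=\max\{1,\beta/\alpha-1\}$. The gaps of [1] are

$$\Delta_p^{(t)}=\mathcal L(x^{(t+1)},y^{(t)})-D(y^{(t)}),\qquad \Delta_d^{(t)}=\max D-D(y^{(t)}),\qquad \Delta^{(t)}=\omega\Delta_p^{(t)}+\Delta_d^{(t)}.$$

The learning rates prescribed there are exactly $\eta=\frac\mu{2L}$ and $\delta_0=\frac{n\beta}{kK}$.

**Proposition 4.2.** *For every choice of the parameters, some instance satisfies Assumption 4.1, has $\bar x^{(t)}=0$ for all $t$, and has $\Delta^{(t)}/\Delta^{(0)}$ at least the right side of (2). Consequently, Theorem 4.1 of [1] fails under both scalings.*

The upper bound has three ingredients.

**Primal progress:** Step 1 multiplies the primal error by at most $1-\eta$ (Lemma A.1).

**Primal-dual progress:** Each dual coordinate has a gain $q_i$. The gap is bounded in terms of $\Delta_p$ and all the gains, and it decreases in terms of $\Delta_p$ and the selected gains (Lemma A.2).

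**Dual progress:** Greedy selection collects a $k/n$ share of the squared step lengths. It remains only to compare these with the gains.

**Theorem 4.3.** *Let Assumption 4.1 hold, let $1\le k\le n$, and let $s$ bound the sparsity of every $\bar x^{(t)}$. Run Algorithm 1 with*

$$\eta=\frac\mu{2L},\qquad 0<\delta\le\frac{\mu^2n^2}{10kLR}. \tag{3}$$

*Then for all $t\ge0$,*

$$\Delta^{(t)}\le c\,e^{-t/(320N)},\qquad N=\frac L\mu+\frac nk\Big(\frac1{\sigma\delta}+\Gamma\Big),$$

*where one may take*

- *(i) $\Gamma=\beta/\alpha$, if every $f_i$ is $\alpha$-strongly convex on $\mathbb R$;*
- *(ii) $\Gamma=1$, if $k=n$ or if Step 3 uses the gain rule;*
- *(iii) $\Gamma=1+\frac{R\delta}{\mu n}$, with no further hypothesis.*

*In (i) and (ii), $c=\omega\Delta^{(0)}$. In (iii), $c$ is the explicit constant (11).*

Thus $\mathcal O(N\log\frac c\epsilon)$ iterations suffice, and the total time is $\mathcal O(nsN\log\frac c\epsilon)$ when $k=ns/d$. The proofs of (ii) and (iii) use no strong convexity of the losses.

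The prescribed rate $\delta_0$ satisfies (3), because $K\ge10LR\beta/(\mu^2n)$. Also $\frac n{k\sigma\delta_0}=\frac K{\sigma\beta}$, and (3) gives $\frac{R\delta}{\mu n}\le\frac{\mu n}{10Lk}$. Together with $\frac nk\le\frac L\mu+\frac\mu L(\frac nk)^2$ and $\frac L\mu\le K$, these facts give the following.

**Corollary 4.4.** *With the learning rates of [1], $N$ is bounded as in Table 1. In particular, under the proof scaling, the iteration and time bounds claimed in [1] hold for every loss in Assumption 4.1 when $n/k=\mathcal O(\sqrt{KL/\mu})$. For quadratic losses with $\alpha=\beta$, they hold when $n/k=\mathcal O(K)$.*

| | Stated scaling | Proof scaling |
|---|---|---|
| Claimed in [1] | $K$ | $K$ |
| Needed to halve the gap (Proposition 4.2) | $nK$ | $K+\frac nk$ |
| (i) Strongly convex losses | $nK+\frac\beta\alpha\frac nk$ | $K+\frac\beta\alpha\frac nk$ |
| (ii) All losses, $k=n$ or gain rule | $nK$ | $K+\frac nk$ |
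| (iii) All losses, any $k$, original rule | $nK+\frac\mu L(\frac nk)^2$ | $K+\frac\mu L(\frac nk)^2$ |

*Table 1: Iteration counts at $\delta=\delta_0$, without absolute constants and the factor $\log(c/\epsilon)$.*

## 5 Conclusion

Linear convergence of Primal-Dual Block Frank-Wolfe follows from the primal contraction and one lemma on coordinate gains. The iteration count must grow with $n/k=d/s$, so the method is not dimension free. Up to the logarithm, our bounds at the prescribed learning rates are sharp for quadratic losses, and for all losses under the gain rule. We have not determined whether the term $(n/k)^2$ is sharp for the original rule on losses with linear pieces.

## A Proofs

### A.1 Notation and Simple Facts

Let $x^*$ minimize $g(x)+\sum_ih_i^*(a_i^\top x/n)$ over $C$, and put $y_i^*=(h_i^*)'(a_i^\top x^*/n)$. Then $x^*=\bar x(y^*)$ and $a_i^\top x^*/n\in\partial h_i(y_i^*)$, so $(x^*,y^*)$ is a saddle point of $\mathcal L$.

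Write $\ell_y(z)=g(z)+\frac1n\langle y,Az\rangle$. For $z\in C$ and $u\in\mathbb R$ we define two errors, each bounded below by strong convexity:

$$p(z,y):=\ell_y(z)-\ell_y(\bar x(y))\ \ge\ \frac\mu2\|z-\bar x(y)\|^2, \tag{4}$$

$$\psi_i(u):=h_i(u)-h_i(y_i^*)-\frac{a_i^\top x^*}n(u-y_i^*)\ \ge\ \frac\sigma2(u-y_i^*)^2. \tag{5}$$

Fix $t\ge0$. Write $(x,y)=(x^{(t+1)},y^{(t)})$ and $(x^+,y^+)=(x^{(t+2)},y^{(t+1)})$. Adding and subtracting $\mathcal L(x^*,y)$ in the dual gap gives

$$\Delta_p:=\Delta_p^{(t)}=p(x,y),\qquad \Delta_d^{(t)}=p(x^*,y)+\sum_i\psi_i(y_i). \tag{6}$$

Let $\tilde y$ and $I$ belong to the dual step from $y$ to $y^+$, and set

$$r=\tilde y-y,\qquad v=\tfrac1nA(x^*-x).$$

Optimality in Step 2 says that $-v_i-r_i/\delta\in\partial\psi_i(\tilde y_i)$. Since $\psi_i$ is $\sigma$-strongly convex,

$$\psi_i(\tilde y_i)\le\psi_i(u)+\Big(v_i+\frac{r_i}\delta\Big)(u-\tilde y_i)-\frac\sigma2(u-\tilde y_i)^2\qquad\text{for all }u. \tag{7}$$

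The original selection rule in Step 3 gives

$$\|r\|^2\le\frac nk\sum_{i\in I}r_i^2. \tag{8}$$

### A.2 Primal Progress

**Lemma A.1** (after [2, 1]). $\ p(x^+,y^+)\le(1-\eta)\,p(x,y^+)$.

*Proof.* Let $\ell=\ell_{y^+}$. Its minimizer $z=\bar x(y^+)$ is $s$-sparse, so it is feasible in Step 1. Hence

$$\begin{aligned}
\ell(x^+)-\ell(x)&\le\eta\big[\langle\nabla\ell(x),\tilde x-x\rangle+\tfrac{L\eta}2\|\tilde x-x\|^2\big]&&\text{(smoothness)}\\
&\le\eta\big[\langle\nabla\ell(x),z-x\rangle+\tfrac\mu2\|z-x\|^2\big]&&\text{(choice of $\tilde x$, and $L\eta\le\mu$)}\\
&\le\eta\,[\ell(z)-\ell(x)]&&\text{(strong convexity).}\qquad\square
\end{aligned}$$

### A.3 Primal-Dual Progress

Given any functions $0\le\phi_i\le\psi_i$, define a potential and its gains by

$$V=p(x,y)+p(x^*,y)+\sum_i\phi_i(y_i),\qquad q_i=\phi_i(y_i)-\psi_i(\tilde y_i)-v_ir_i.$$

Let $V^+$ be the same potential evaluated at $(x^+,y^+)$.

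**Lemma A.2.** *For any set $I$ of $k$ updated coordinates,*

$$\text{(a)}\quad V-V^+\ge\frac\eta2\Delta_p+\sum_{i\in I}\Big(q_i-\frac{4r_i^2}{5\delta}\Big),\qquad\qquad \text{(b)}\quad V\le2\Delta_p+\sum_{i=1}^n\Big(q_i+\frac{r_i^2}{2\sigma\delta^2}\Big).$$

*Proof.* (a) Let $b=\frac1n\sum_{i\in I}r_ia_i$ and $\bar x=\bar x(y)$, so that $\ell_{y^+}=\ell_y+\langle b,\cdot\rangle$. By (4), $\min_C\ell_{y^+}\ge\ell_y(\bar x)+\langle b,\bar x\rangle-\|b\|^2/(2\mu)$. Thus for every $z\in C$,

$$p(z,y^+)\le p(z,y)+\langle b,z-x\rangle+\xi,\qquad \xi:=\langle b,x-\bar x\rangle+\frac{\|b\|^2}{2\mu}.$$

Apply this at $z=x$ and at $z=x^*$, where $\langle b,x^*-x\rangle=\sum_{i\in I}v_ir_i$. With Lemma A.1 and $\phi_i(\tilde y_i)\le\psi_i(\tilde y_i)$, we obtain

$$V^+\le V-\eta\Delta_p+(2-\eta)\xi-\sum_{i\in I}q_i.$$

Young's inequality and (4) give $\xi\le\frac\eta4\Delta_p+(\frac2\eta+\frac12)\frac{\|b\|^2}\mu$. Cauchy–Schwarz gives $\|b\|^2\le\frac{kR}{n^2}\sum_{i\in I}r_i^2$. Part (a) follows, because by (3)

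$$(2-\eta)\xi\le\frac\eta2\Delta_p+\frac4{\eta\mu}\|b\|^2\le\frac\eta2\Delta_p+\frac4{5\delta}\sum_{i\in I}r_i^2.$$

(b) Since $x^*$ minimizes $\ell_{y^*}$ over $C$,

$$p(x^*,y)-p(x,y)=\ell_{y^*}(x^*)-\ell_{y^*}(x)+\langle v,y-y^*\rangle\le\langle v,y-y^*\rangle.$$

Hence $V\le2\Delta_p+\sum_i\big[q_i+\psi_i(\tilde y_i)+v_i(\tilde y_i-y_i^*)\big]$. Finally, (7) at $u=y_i^*$ gives

$$\psi_i(\tilde y_i)+v_i(\tilde y_i-y_i^*)\le\frac{r_i}\delta(y_i^*-\tilde y_i)-\frac\sigma2(y_i^*-\tilde y_i)^2\le\frac{r_i^2}{2\sigma\delta^2}.\qquad\square$$

### A.4 Convergence of the Duality Gap

*Proof of Theorem 4.3 (i) and (ii).* Take $\phi_i=\psi_i$, so that $V=\Delta_p^{(t)}+\Delta_d^{(t)}$ by (6). Inequality (7) at $u=y_i$ gives $q_i\ge(\frac1\delta+\frac\sigma2)r_i^2$. With $Q=\sum_{i\in I}q_i$, we claim that

$$\sum_iq_i\le\Gamma\frac nkQ,\qquad \|r\|^2\le\delta\frac nkQ.$$

In case (i), $\psi_i$ is $\frac{\sigma\beta}\alpha$-smooth, so $q_i\le\frac\beta\alpha(\frac1\delta+\frac\sigma2)r_i^2$. Both claims then follow from (8).

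In case (ii), $q_i=h_i(y_i)-h_i(\tilde y_i)+r_ia_i^\top x/n$ is the score of the gain rule. So $I$ holds the $k$ largest gains, trivially so if $k=n$. This gives the first claim, and $r_i^2\le\delta q_i$ gives the second.

Lemma A.2 now yields

$$V\le2\Delta_p+\frac nk\Big(\Gamma+\frac1{2\sigma\delta}\Big)Q\le8N\Big(\frac\eta2\Delta_p+\frac Q5\Big)\le8N(V-V^+).$$

Therefore $V^+\le(1-\frac1{8N})V$, and $\Delta^{(t)}\le\omega\Delta^{(0)}e^{-t/(8N)}$. $\square$

### A.5 Smooth Hinge and Other Losses with Linear Pieces

Here $\psi_i$ can have a corner at $y_i^*$, so a short step can carry a large gain. We cap that gain by using the envelope

$$\phi_i^M(z)=\inf_u\Big\{\psi_i(u)+M|u-z|+\frac5{2\delta}(u-z)^2\Big\}.$$

It satisfies $0\le\phi_i^M\le\psi_i$ and is nondecreasing in $M$. If $|v_i|\le M$, its gains obey

$$\frac9{10\delta}r_i^2\ \le\ q_i\ \le\ 2M|r_i|+\frac5{2\delta}r_i^2. \tag{9}$$

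For the upper bound, take $u=\tilde y_i$ in the definition of $\phi_i^M(y_i)$. For the lower bound, apply (7) at $u=y_i+w$ and then take the infimum over $w$:

$$\psi_i(\tilde y_i)+v_ir_i\le\psi_i(u)+v_iw+\frac{r_iw-r_i^2}\delta\le\psi_i(u)+M|w|+\frac{5w^2}{2\delta}-\frac{9r_i^2}{10\delta}.$$

*Proof of Theorem 4.3 (iii).* Set

$$E_t=\Big(1-\frac1{160N}\Big)^t\Delta^{(0)},\qquad M_t=\frac2n\sqrt{\frac{RE_t}\mu}.$$

We show by induction that at time $t$ the potential built from $\phi_i^{M_t}$ satisfies $V\le E_t$. For $t=0$ this follows from (6).

Assume it at time $t$. By (4), $\|x-x^*\|^2\le\frac4\mu\big(p(x,y)+p(x^*,y)\big)\le4E_t/\mu$. Hence $|v_i|\le M_t$ for all $i$, and (9) applies. Lemma A.2(a) gives

$$V-V^+\ge\frac\eta2\Delta_p+\frac1{10\delta}\sum_{i\in I}r_i^2. \tag{10}$$

Moreover $2M_t\|r\|_1\le2M_t\sqrt n\,\|r\|\le\frac{E_t}2+\frac{8R}{\mu n}\|r\|^2$. Lemma A.2(b), followed by (8) and (10), therefore gives

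$$V\le\frac{E_t}2+2\Delta_p+\Big(\frac{8R}{\mu n}+\frac5{2\delta}+\frac1{2\sigma\delta^2}\Big)\|r\|^2\le\frac{E_t}2+80N(V-V^+).$$

Thus $V^+\le(1-\frac1{80N})V+\frac{E_t}{160N}\le E_{t+1}$. Replacing $M_t$ by $M_{t+1}\le M_t$ cannot increase the potential, so the induction is complete.

To return to the gap, we check that $\psi_i(y_i)\le H|y_i-y_i^*|$ at all times, where

$$H=M_0+\sqrt{10E_0/\delta}+\max_{i:\,y_i^*\ne0}\frac{\psi_i(0)}{|y_i^*|}$$

and an empty maximum is $0$. This holds at the initial value $y_i=0$. Whenever coordinate $i$ is updated, (10) gives $r_i^2\le10\delta E_0$, so $|v_i+r_i/\delta|\le H$. Then (7) at $u=y_i^*$ gives the bound for the new value.

By (5), $\phi_i^M(z)\ge(z-y_i^*)^2/\big(2(\sigma^{-1}+\delta)\big)$. So $V\le E_t$ implies $\|y-y^*\|_1^2\le2n(\sigma^{-1}+\delta)E_t$. By (6),

$$\Delta^{(t)}\le\omega E_t+H\|y-y^*\|_1\le c\,e^{-t/(320N)},\qquad c=\omega\Delta^{(0)}+H\sqrt{2n(\sigma^{-1}+\delta)\Delta^{(0)}}. \tag{11}$$

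This proves the theorem. $\square$

## B Why the Statement Must Change

*Proof of Proposition 4.2.* Take $A=0$, $g(x)=\frac\mu2\|x\|^2$ and $f_i(z)=\frac\beta2z^2+z$. Then $h_i(u)=\frac\sigma2(u-1)^2$ and $x^{(t)}=\bar x^{(t)}=0$. The dual iteration is that of Section 3.2, and $\Delta^{(t)}=F(y^{(t)})$. So (2) applies.

Now let $\alpha=\beta=\mu=L=R=1$ and $\delta=\delta_0$. Then $1\le K\le14$, so [1] claims $\mathcal O(\log\frac1\epsilon)$ iterations. By (2), reaching $\epsilon<\Delta^{(0)}$ requires

$$t\ge\frac n2\log\frac{\Delta^{(0)}}\epsilon\quad\text{(stated scaling)},\qquad t\ge\frac{n/k}{2\log(1+n/k)}\log\frac{\Delta^{(0)}}\epsilon\quad\text{(proof scaling)}.$$

Choose $s=k=1$ and $d=n$, so that $k=ns/d$. Both coefficients are unbounded as $n\to\infty$. $\square$

The zero matrix is only a convenience. Let $n$ and $k$ be even, let $a_i=(-1)^i\sqrt R\,e_1$, and break ties by index. Coordinates then move in consecutive pairs, $A^\top y^{(t)}$ stays zero, and the gaps are the same.

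The example also locates two errors in the first claim of the appendix of [1]. That claim gives $-D$ the strong convexity modulus $1/\beta$, whereas the stated scaling gives $1/(n\beta)$. It also says that the selected coordinates have the largest dual gradients in magnitude *after* the update. After the first step of the example, they have the smallest.

**The constant in case (iii).** One cannot replace $c$ by $\Delta^{(0)}$ times a function of the parameters. In the example with $A=0$, take $n=2$ and $k=1$. For $0<\zeta<1$, replace $h_2$ by $\sigma(u^2/2-u/\zeta)$ on $u\le\zeta$, and by $+\infty$ elsewhere. The corresponding loss is quadratic on a half-line and linear outside it, so Assumption 4.1 holds.

We have $\Delta^{(0)}\le3\sigma/2$, and the second coordinate contributes at least $\sigma/2$ to the gap until it is selected. Its proposed step has length at most $\zeta$, so it is passed over while $\sigma\delta(1+\sigma\delta)^{-t-1}>\zeta$. Hence $\Delta^{(t)}\ge\Delta^{(0)}/3$ for arbitrarily many iterations as $\zeta\to0$.
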